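# Sharp estimates for the continuous equivalents of randomly perturbed fixed charge problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The fixed charge problem

$$\mathbf c\cdot\mathbf x+\sum_{j=1}^p A_j\operatorname{sgn}x_j\to\min \tag{1.1}$$

subject to $\mathbf x\in L$, where $L$ is a polytope in the nonnegative orthant, has a discontinuous objective. Forgó [1] gave two continuous equivalents of it. The first replaces $\operatorname{sgn}x_j$ by $\min(1,x_j/r)$ and is exact for $r$ below a threshold $r_0$ ([1], Theorem 6). The second introduces zero-one variables $\xi_j$ and replaces their integrality by the penalty $\lambda\sum\xi_j(1-\xi_j)$. It is exact for $\lambda$ above a threshold $\lambda_0$ ([1], Theorem 4; see also [2]). Forgó named the lack of an a priori estimate of $r_0$ as the obstacle to the first approach. For mixed problems he estimated $\lambda_0$ only at the price of a small violation of the constraints ([1], Theorem 5).

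Both devices have been studied since: see [3] for the penalty, [4] for network flows and [5] for sparse optimization. The general estimates depend on all extreme points of the feasible set or on the encoding length of the data, and can be exponential in that length. The same holds for augmented Lagrangians [6]. One might hope that a small random perturbation of the data makes the thresholds polynomial. For perturbed pure integer programs, logarithmically many digits determine the optimum ([7], [8]; see [9] for exact regularization).

We show that this hope fails for fixed charge problems, and we determine the best possible estimate. Throughout, the variable costs are linear, the charges are independent with values in $[0,1]$ and densities at most $\varphi$, and the right-hand sides of the equations have Gaussian noise. In the following summary the remaining data and the inverse noise level are polynomially bounded, $\varphi$ is fixed, and the statements hold with probability tending to one. Put

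$$H=\pi\sqrt{2\varphi p/3}.\tag{1.2}$$

- For a random transportation problem with two sources and $N$ sinks, both $1/r_0$ and $\lambda_0$ equal $\exp\big((1+o(1))\pi\sqrt{2N/3}\big)$ (Section 4).
- For every constraint matrix, both are at most $e^{(1+o(1))H}$ (Section 5).
- This bound is attained if one charge may cover two variables. For that class we also find the exact worst error in the optimal value when $r$ is too large. For $\ln p\ll\ln(1/r)\ll\sqrt p$ it is $(\pi^2/6+o(1))\,\varphi p/\ln^2(1/r)$ (Section 6).

We know of no earlier sharp estimate of either threshold under perturbation.

## 2. The problem and its continuous equivalents

Let the variables $y_1,\dots,y_n$ be divided into disjoint groups $G_1,G_2,\dots$, and put $x_j=\sum_{i\in G_j}y_i$. The first $p$ groups carry charges $0<A_j\le1$. The problem is¹

$$F(\mathbf y)=\mathbf c\cdot\mathbf y+\sum_{j=1}^pA_j\operatorname{sgn}x_j\to\min\tag{2.1}$$

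subject to

$$\mathbf y\in L(\mathbf b)=\{\mathbf y\ge\mathbf 0\mid \mathbf{My}=\mathbf b,\ x_j\le k_j\text{ for all }j\},$$

where $\mathbf M$ is an $m$ by $n$ matrix with columns $\mathbf M_i$. Groups of size one give the classical problem, and a larger group describes a plant with several activities. Taking the $x_j$ as additional variables brings (2.1) to the form (1.1).

> ¹ For a set $S$ of indices, $A(S)=\sum_{j\in S}A_j$, and likewise for other vectors. We write $[m]=\{1,\dots,m\}$. Norms are Euclidean, and "whp" means "with probability tending to one".

The two continuous problems are

$$F_r(\mathbf y)=\mathbf c\cdot\mathbf y+\sum_{j=1}^pA_j\min(1,x_j/r)\to\min\tag{2.2}$$

subject to $\mathbf y\in L(\mathbf b)$, and

$$\mathbf c\cdot\mathbf y+\sum_{j=1}^p\big[A_j\xi_j+\lambda\xi_j(1-\xi_j)\big]\to\min\tag{2.3}$$

subject to $\mathbf y\in L(\mathbf b)$ and $x_j/k_j\le\xi_j\le1$ $(j\le p)$.

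Denote the optimal values of (2.1), (2.2), (2.3) by $v$, $v_r$, $w_\lambda$. All three objectives are concave, so these values are attained at extreme points. Clearly $v_r,w_\lambda\le v$. Moreover $v_r$ is nonincreasing in $r$, and $w_\lambda$ is nondecreasing in $\lambda$.

Let $r_0$ be the supremum of the $\bar r\le1$ such that (2.1) and (2.2) have the same optimal extreme points for all $0<r\le\bar r$. Let $\lambda_0$ be the infimum of the $\bar\lambda\ge1$ such that, for all $\lambda\ge\bar\lambda$, every optimal solution of (2.3) has integral $\xi$.

**Lemma 1.** Let $L(\mathbf b)\neq\emptyset$, $0<r\le1$ and $1\le k_j\le K$.

(i) If $\lambda\ge K/r$, then $v_r\le w_\lambda$. If $(1+\lambda)r\le\min_jA_j$, then $w_\lambda\le v_r$.

(ii) If $v_r=v$, then $r_0\ge r$ and $\lambda_0\le K/r$.

(iii) If $w_\lambda<v$, then $\lambda_0\ge\lambda$. If $v_r<v$ and some optimal extreme point of (2.1) has no charged $x_j$ in $(0,r)$, then $r_0\le r$.

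*Proof.* The minimum over $\xi_j$ of the bracket in (2.3) is $\min\{A_j,\ A_ju+\lambda u(1-u)\}$, where $u=x_j/k_j$. This function of $x_j$ is concave, vanishes at $0$, equals $A_j$ for $x_j\ge K/\lambda$, and is at most $(1+\lambda)x_j$. This gives (i).

Let $v_r=v$ and $r'<r$. Then $v_{r'}=v$, so every minimizer of $F$ minimizes $F_{r'}$. A minimizer of $F_{r'}$ has no charged $x_j$ in $(0,r')$, since otherwise its $F_r$-value would be below $v$. Hence it minimizes $F$. Likewise $w_{K/r}=v$ by (i), so an optimal $\xi$ for $\lambda>K/r$ cannot be fractional. This gives (ii).

For (iii), points of (2.3) with integral $\xi$ have value at least $v$, and the extreme point in question has $F_r$-value $v>v_r$. ∎

We call the problem *perturbed, with size bound* $K\ge10$, if the following hold:

(A) The charges are independent, lie in $[0,1]$ and have densities at most $\varphi$.

(B) $\mathbf b=\bar{\mathbf b}+\sigma\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard Gaussian and independent of the charges.

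(C) The numbers $m,n,\varphi,1/\sigma,|c_i|,|\mathbf M_i|$ are at most $K$, and $1\le k_j\le K$.

The matrix is not perturbed, and nothing is assumed about its subdeterminants.

## 3. Counting nearly optimal sets

We need an upper and a lower count. A bound of the form $\exp O(\sqrt{p\Delta})$ is used in [10] for the points of a random knapsack. We need the exact constant, for an arbitrary family of sets. The proof below uses one-coordinate thresholds, as in the isolation lemma [11] and in [7]. The idea of comparing a count with a randomly weighted optimum appears in [12].

**Lemma 2.** Let $A_1,\dots,A_p$ be independent real random variables with densities at most $\varphi$. Let $\mathcal F$ be a nonempty family of subsets of $[p]$, with fixed real numbers $V(S)$, $S\in\mathcal F$. Let $Z(\Delta)$ count the $S\in\mathcal F$ for which $V(S)+A(S)$ is within $\Delta>0$ of its minimum. Then for $0<s\le1/4$ and $t>0$,

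$$\Pr\big\{\ln Z(\Delta)>(1+2s)H\sqrt\Delta+t/s\big\}\le e^{-t}.$$

*Proof.* Fix $\beta>0$ and identify sets with vectors $\mathbf z\in\{0,1\}^p$. Give $S\in\mathcal F$ the weight $e^{-\beta(V(S)+A(S))}$, and give all other sets weight $0$. Let $W_j$ be the maximum over $z_{j+1},\dots,z_p$ of the sum of the weights over $z_1,\dots,z_j$. Put $R_j=W_j/W_0$. Then $R_0=1$ and $Z(\Delta)\le e^{\beta\Delta}R_p$.

Condition on all $A_i$ with $i\ne j$. The variable $u=-\beta A_j$ has density at most $\varphi/\beta$. If $z_j$ is constant on $\mathcal F$, then $R_j=R_{j-1}$. Otherwise, separating $z_j=0$ from $z_j=1$, we find numbers $a,a'>0$ and $u_0,u_1$, not depending on $u$, with

$$W_{j-1}=a\max(1,e^{u-u_1}),\qquad W_j\le a(1+e^{u-u_1}),\qquad W_0=a'\max(1,e^{u-u_0}).$$

Thus $R_j\le(1+e^{-|u-u_1|})R_{j-1}$. Up to a constant, $\ln R_{j-1}$ equals $(u-u_1)^+-(u-u_0)^+$. This function is 1-Lipschitz and attains its minimum at $u_1$. If $R_*$ denotes the minimum of $R_{j-1}$, then $R_{j-1}\le R_*e^{|u-u_1|}$, and so

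$$\mathbb E(R_j^s-R_{j-1}^s)\le\frac{\varphi J}{\beta}R_*^s\le\frac{\varphi J}{\beta}\,\mathbb ER_{j-1}^s,\qquad J=2\int_0^\infty e^{su}\big((1+e^{-u})^s-1\big)\,du .$$

For $u\ge0$ we have $(1+e^{-u})^s-1\le s2^s\ln(1+e^{-u})$ and $\ln(1+e^{-u})\le e^{-u}$. Since $\int_0^\infty\ln(1+e^{-u})\,du=\pi^2/12$,

$$J\le2s\,2^s\Big(\frac{\pi^2}{12}+\frac s{1-s}\Big)\le s(1+2s)^2\frac{\pi^2}6 .$$

Hence $\mathbb EZ(\Delta)^s\le\exp\big(s\beta\Delta+s(1+2s)^2\pi^2\varphi p/(6\beta)\big)$. The best $\beta$ makes the exponent $s(1+2s)H\sqrt\Delta$. Markov's inequality completes the proof. ∎

For the lower count we use the theorem of Hardy and Ramanujan [13]: the number $P(Q)$ of partitions of the integer $Q$ is asymptotic to $e^{\pi\sqrt{2Q/3}}/(4\sqrt3\,Q)$.

**Lemma 3.** Let $u_1<\dots<u_N$ be an ordered sample of independent uniform variables on $[0,1]$. Fix $\gamma>0$, and let $w=\lceil N^{2/3}\rceil\le m\le N-w$. Then whp there are at least $\exp\big((1-o(1))\pi\sqrt{2\gamma N/3}\big)$ sets $S$ with

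$$|S|=m,\qquad[m-w]\subset S\subset[m+w],\qquad u(S)\le u([m])+\gamma+o(1).$$

*Proof.* Let $Q=\lfloor\gamma N\rfloor$. At most $2QP(Q-w)=o(P(Q))$ partitions of $Q$ have a part exceeding $w$ or more than $w$ parts. Write each remaining partition as $q_1\ge\dots\ge q_w\ge0$ and assign to it

$$S=[m-w]\cup\{m+1-i+q_i\mid 1\le i\le w\}.$$

These sets are distinct. We have $u(S)-u([m])=\sum_ld_l(u_{l+1}-u_l)$ with fixed integers $0\le d_l\le w$ of sum $Q$. The spacings have mean $1/(N+1)$, variance at most $N^{-2}$ and negative covariances. The sum therefore has mean at most $\gamma$ and variance at most $wQ/N^2=O(N^{-1/3})$. So each set satisfies the last condition, with error $N^{-1/12}$, with probability $1-O(N^{-1/6})$. By Markov's inequality, whp at least half of them do. ∎

## 4. A transportation problem with two sources

Let $N$ be even and consider the problem

$$\sum_{i=1}^N(A_{1i}\operatorname{sgn}x_{1i}+A_{2i}\operatorname{sgn}x_{2i})\to\min\tag{4.1}$$

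subject to

$$x_{1i}+x_{2i}=b_i\quad(i=1,\dots,N),\qquad\sum_{i=1}^Nx_{1i}=b_0,\qquad0\le x_{1i},x_{2i}\le2 .$$

The second source supplies what the first does not. The charges are independent and uniform on $[\frac12,1]$, and

$$b_i=1+\sigma\zeta_i,\qquad b_0=N/2+\sigma\zeta_0,\qquad\sigma=N^{-1/8}.$$

This is a perturbed problem with size bound $2N$. Every variable has its own charge, and the matrix is totally unimodular.

**Theorem 1.** Let $h=\pi\sqrt{2N/3}$. For problem (4.1), both $\ln(1/r_0)/h$ and $(\ln\lambda_0)/h$ tend to $1$ in probability.

Some sink must be served by both sources, and the second charge costs about $\frac12$. Problem (2.2) escapes most of this cost if a cheap assignment of the sinks is balanced to within much less than $r$. We find such an assignment by the second moment method, as in number partitioning [14].

*Proof.* For the set $U$ of sinks assigned wholly to the first source, define the cost and the imbalance by

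$$C(U)=\sum_{i\in U}A_{1i}+\sum_{i\notin U}A_{2i},\qquad D(U)=b(U)-b_0 .$$

The differences $e_i=A_{1i}-A_{2i}$ have density $2-4|e|$ on $[-\frac12,\frac12]$. Call a sink *spare* if $|e_i|\le N^{-1/2}$ and both its charges are at most $\frac12+N^{-1/20}$, and *ordinary* otherwise. Whp there are $(8+o(1))N^{0.45}$ spare sinks, so reassigning any of them changes $C$ by $o(1)$ in total. Given the set of spare sinks, the ordinary $e_i$ are independent, with a common symmetric density that is $2+o(1)$ for $e=o(1)$.

Let there be $N'$ ordinary sinks. Let $U_0$ consist of the $\lfloor N'/2\rfloor$ ordinary sinks with the smallest $e_i$, together with enough spare sinks, taken in order of index, to make $|U_0|=N/2$. Put $C_0=C(U_0)$. Let $\mu$ be the largest ordinary $e_i$ in $U_0$, and let $\kappa=N^{-1/2}\ln N$. Whp all of the following hold:

- $|\mu|\le\kappa$, and at most $\sqrt N\ln^2N$ sinks have $|e_i|\le2\kappa$;
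- $|\zeta_i|\le\ln N$ for all $i$, and $|D(U_0)|\le\sigma\sqrt N\ln N$.

The $o(1)$ terms below are uniform in $U$.

*Step 1. Cheap assignments are not too well balanced.* Put $d=|U|-N/2$, and let $t$ count the sinks in $U\triangle U_0$ with $|e_i|>2\kappa$. We have

$$C(U)-C_0=\sum_{U\setminus U_0}(e_i-\mu)+\sum_{U_0\setminus U}(\mu-e_i)+\mu d .$$

An ordinary sink in these sums contributes $|e_i-\mu|$, and the spare sinks together contribute $o(1)$. Hence, for every $U$,

$$C(U)-C_0\ge\kappa(t-|d|)-o(1).\tag{4.2}$$

Suppose $|D(U)|\le2$. Since $D(U)-D(U_0)=d+\sigma\sum_{U\triangle U_0}\pm\zeta_i$, we get $|d|\le\sigma t\ln N+N^{0.4}$. Therefore

$$C(U)-C_0\ge\kappa t/2-o(1)\qquad\text{if }|D(U)|\le2.\tag{4.3}$$

If also $C(U)\le C_0+1$, then $t\le\sqrt N$ and $|d|\le2N^{0.4}$. In that case (4.2) shows that every set of the same cardinality as $U$ costs at least $C_0-o(1)$.

Fix $\Delta\in(0,1)$ and $\varepsilon>0$. By the preceding paragraph, a set with $|D(U)|\le2$ and $C(U)\le C_0+\Delta$ is within $\Delta+o(1)$ of the cheapest set of its cardinality. Apply Lemma 2 to the $e_i$ (with $\varphi=2$, $p=N$), for each cardinality, with a small fixed $s$ and failure probability $N^{-2}$. Whp at most $\exp((\sqrt{2\Delta}+\varepsilon/2)h)$ sets are that close to the cheapest of their cardinality. These sets are determined by the charges, and given the charges each $D(U)$ has density at most $1/\sigma$. By the union bound, whp

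$$C(U)\le C_0+\Delta\quad\text{implies}\quad|D(U)|>\exp\big(-(\sqrt{2\Delta}+\varepsilon)h\big).\tag{4.4}$$

*Step 2. The optimal value.* Starting from $U_0$, transfer spare sinks one after another, the last one only in part, until the imbalance vanishes. There are enough of them on either side. This gives $v\le C_0+\frac12+o(1)$.

The feasible set is a section of a box by a hyperplane, so almost surely every extreme point splits exactly one sink. Give that sink wholly to either source. This saves a charge of at least $\frac12$ and produces a set $U$ for which $|D(U)|$ is the flow that was moved. By (4.3),

$$v=C_0+\tfrac12+o(1).\tag{4.5}$$

For an optimal extreme point, both resulting sets cost at most $C_0+o(1)$. By (4.4), for each fixed $\varepsilon'>0$, whp all its positive flows exceed $e^{-\varepsilon'h}$.

*Step 3. Small $r$ is exact.* Let $r=e^{-(1+\varepsilon)h}$. If $v_r<v$, an optimal extreme point of (2.2) has a flow in $(0,r)$. Moving this flow gives a set with $|D(U)|<r$ and $C(U)\le v_r\le C_0+\frac12+o(1)$. This contradicts (4.4), taken with $\varepsilon/2$ and with $\Delta$ slightly above $\frac12$. So whp $v_r=v$. Lemma 1 gives $r_0\ge r$ and $\lambda_0\le2N/r$.

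*Step 4. A cheap and very well balanced assignment exists.* Fix $\varepsilon\in(0,1)$. Apply Lemma 3, with $\gamma=1-\varepsilon$ and $m=\lfloor N'/2\rfloor$, to the images of the ordinary $e_i$ under their distribution function. The sinks that are exchanged have $e_i=o(1)$, where this function has slope $2+o(1)$. Whp we obtain a family $\mathcal U$ of

$$W\ge\exp\big((\sqrt{1-\varepsilon}-o(1))h\big)$$

sets of size $N/2$. They agree with $U_0$ on the spare sinks and cost at most $C_0+\frac{1-\varepsilon}2+o(1)$. The family depends only on the charges, which we now fix.

Form $l=\lfloor N^{0.45}\rfloor$ disjoint pairs of spare sinks $i\in U_0$, $i'\notin U_0$. At least $l$ spare sinks remain unpaired on each side. Let $\eta_1,\dots,\eta_l$ be the numbers $(b_i-b_{i'})/2$, and put $D'(U)=D(U)-\sum_a\eta_a$ for $U\in\mathcal U$. The sum and the difference of two independent Gaussians of equal variance are independent. Hence the $\eta_a$ are independent of the $D'(U)$ and the unpaired demands. Exchanges within pairs produce all the imbalances $D'(U)+\sum_a\omega_a\eta_a$ with $\omega_a=\pm1$.

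Put $\delta=1/(NW)$. For each $U\in\mathcal U$, with probability $1-o(1)$, we have $|D'(U)|\le\sigma\sqrt N\ln N$ and no other value $D'(U')$ lies within $\delta$ of $D'(U)$. Indeed, the second condition fails with probability at most $2W\delta/\sigma$. So whp half of the sets satisfy both conditions, and at least $W/N$ of their values lie in one interval of length one. By reassigning unpaired spare sinks, in the same way for all sets, we move this interval into $[-3,3]$. The $\delta/2$-neighbourhoods of the moved values are disjoint. Their union $Y\subset[-4,4]$ has measure $|Y|\ge N^{-2}$ and is independent of the $\eta_a$.

Given $Y$, let $X$ count the sign vectors $\omega$ with $\omega_1=1$ and $-\sum_a\omega_a\eta_a\in Y$. Each of these sums has variance $\tau^2=\sigma^2l/2\to\infty$, so

$$\mathbb EX=(1+o(1))\,2^{l-1}|Y|/\sqrt{2\pi\tau^2}\to\infty .$$

Two distinct sums, with correlation $\varrho$, both lie in $-Y$ with probability at most $|Y|^2/(2\pi\tau^2\sqrt{1-\varrho^2})$. We always have $1-\varrho^2\ge1/l$. By Hoeffding's inequality, $|\varrho|\le l^{-1/4}$ for all but a fraction $e^{-\Omega(\sqrt l)}$ of the pairs. Hence $\mathbb EX^2\le\mathbb EX+(1+o(1))(\mathbb EX)^2$, and whp $X>0$. We have found a set with

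$$C(U)\le C_0+\tfrac{1-\varepsilon}2+o(1),\qquad|D(U)|\le\delta.\tag{4.6}$$

*Step 5. Large $r$ is not exact.* Let $r=e^{-(1-\varepsilon)h}$. Then $\delta/r\to0$, because $\sqrt{1-\varepsilon}>1-\varepsilon$. Take the assignment (4.6) and move $|D(U)|$ units of one demand so that it becomes feasible. By (4.5),

$$v_r\le C(U)+\delta/r\le v-\varepsilon/2+o(1).$$

By Step 2 the optimal extreme points of (4.1) have no flow in $(0,r)$. Lemma 1 gives $r_0\le r$ and $\lambda_0\ge1/(2r)-1$. Together with Step 3, this proves the theorem. ∎

## 5. An a priori estimate for arbitrary constraints

For $0<\theta\le1$ define

$$g(\theta)=\max_{\nu=0,1,2,\dots}(\nu-\nu^2\theta^2).$$

This function is continuous, positive for $\theta<1$, zero at $\theta=1$, and at most $1/(4\theta^2)$. The integer $\nu$ will be the number of small positive variables.

**Theorem 2.** Consider a perturbed problem with size bound $K$. Let $0<\theta\le1$ and

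$$\ln(1/r)\ge\theta H+3\sqrt{\theta H\ln K}+22\ln K.\tag{5.1}$$

Then the probability that $L(\mathbf b)\ne\emptyset$ and $v-v_r>g(\theta)$ is at most $17/K$.

The union bound of Section 4 is not available here, because the family of nearly optimal sets depends on $\mathbf b$ and the optimal value is discontinuous in $\mathbf b$. Instead we move each bad right-hand side to many nearby ones with almost the same optimal value, and count there.

*Proof.* Put $\rho=K^{-4}$ and $\alpha=K^{-8}$. Write $v(\mathbf b)$ for the optimal value of (2.1).

*Step 1. Good right-hand sides.* Let $L(\mathbf b)\neq\emptyset$. For $S\subset[p]$, let $V(S)$ be the minimum of $\mathbf c\cdot\mathbf y$ over the points of $L(\mathbf b)$ with $x_j=0$ for $j\in[p]\setminus S$. Let $\mathcal F$ consist of the sets $S$ for which there are such points. Then $v(\mathbf b)=\min_S(V(S)+A(S))$. Let $Z_{\mathbf b}$ be the corresponding count of Lemma 2. Put

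$$\Delta_\nu=\nu^2\Big(\theta+\frac2K\Big)^2,\qquad s=\min\Big(\frac14,\sqrt{\frac{\ln K}{\theta H}}\Big),\qquad\ln B=(1+2s)\Big(\theta+\frac2K\Big)H+\frac{\ln K}s .$$

Since $H\le2.6K$, we have $\ln B\le\theta H+3\sqrt{\theta H\ln K}+8\ln K$. So (5.1) gives

$$rB\le K^{-14}.\tag{5.2}$$

Call $\mathbf b$ *good* if $L(\mathbf b)\neq\emptyset$, $|\boldsymbol\zeta|\le K$, and $Z_{\mathbf b}(\Delta_\nu)\le B^\nu$ for $\nu=1,\dots,n$. Apply Lemma 2 with $t=\nu\ln K$ for each fixed $\mathbf b$, and note that $\mathbb E|\boldsymbol\zeta|^2\le K$. The probability that $\mathbf b$ is feasible but not good is then at most $3/K$.

From now on the charges are fixed. Let $\mathcal G_0$ be the set of good vectors. Give $\mathbf b\in\mathcal G_0$ the *colour* $\lfloor K^2v(\mathbf b)\rfloor$. Since $|v|\le2K^3$, there are at most $5K^5$ colours.

*Step 2. Most good vectors can be moved within their colour.* Let $\mathcal G_{l+1}$ consist of those $\mathbf b\in\mathcal G_l$ that pass the following test for every $i\le n$: the set of $\tau\in[0,\rho]$ for which $\mathbf b+\tau\mathbf M_i$ lies in $\mathcal G_l$ and has the colour of $\mathbf b$ has measure at least $\alpha\rho$.

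Fix $l$, a colour, and an index $i$ with $\mathbf M_i\ne\mathbf 0$. Consider a line parallel to $\mathbf M_i$, with parameter $\tau$. In any interval of length $\rho$, the points of this colour that fail the test for $i$ have measure at most $\alpha\rho$. To see this, apply the failed test at points approaching their infimum in the interval.

The conditional distribution of $\tau$ on the line is Gaussian, with standard deviation $\sigma/|\mathbf M_i|\ge\rho$. The suprema of its density over consecutive intervals of length $\rho$ therefore sum to at most $2/\rho$. So the failing points have probability at most $2\alpha$. Summing over $l<n$, the colours and $i$,

$$\Pr(\mathcal G_0\setminus\mathcal G_n)\le n^2\cdot5K^5\cdot2\alpha\le10/K.\tag{5.3}$$

For $I\subset[n]$, regard $\mathbf t\in[0,\rho]^I$ as a vector of $\mathbb R^n$ that vanishes outside $I$. Let $T_I(\mathbf b)$ be the set of those $\mathbf t$ for which $\mathbf b+\mathbf{Mt}$ is good and has the colour of $\mathbf b$. Moving in one coordinate at a time and using Fubini's theorem, we obtain

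$$\operatorname{vol}T_I(\mathbf b)\ge(\alpha\rho)^{|I|}\qquad(\mathbf b\in\mathcal G_n).\tag{5.4}$$

*Step 3. Moving a bad vector produces a nearly optimal set.* Call $\mathbf b\in\mathcal G_n$ *bad* if $v-v_r>g(\theta)$. For a bad $\mathbf b$, let $\mathbf y$ be the lexicographically smallest minimizer of $F_r$. Its *type* is the pair $(S,I)$, where $S=\{j\le p\mid x_j>0\}$ and $I$ is the set of positive variables in the charged groups with $0<x_j<r$. Put $\nu=|I|$. Since $v_r<v$, we have $\nu\ge1$.

Let $\mathbf t\in T_I(\mathbf b)$ and $\mathbf b'=\mathbf b+\mathbf{Mt}$. As $r+n\rho\le1\le k_j$, the point $\mathbf y+\mathbf t$ lies in $L(\mathbf b')$. It uses exactly the charged groups in $S$. Using $|\mathbf c\cdot\mathbf t|\le K^{-2}$ and $g(\theta)\ge\nu-\nu^2\theta^2$, we get

$$F(\mathbf y+\mathbf t)\le F_r(\mathbf y)+\nu+K^{-2}\le v(\mathbf b)+\nu^2\theta^2+K^{-2}\le v(\mathbf b')+\Delta_\nu .$$

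Thus $S$ is one of the sets counted by $Z_{\mathbf b'}(\Delta_\nu)$.

*Step 4. Few moves lead to the same point.* Let $\mathbf b_1,\mathbf b_2$ be bad, with minimizers $\mathbf y_1,\mathbf y_2$ of the same type $(S,I)$. Suppose $\mathbf b_1+\mathbf{Mt}_1=\mathbf b_2+\mathbf{Mt}_2$, where $\mathbf t_1,\mathbf t_2$ vanish outside $I$. We claim that

$$\mathbf d=(\mathbf y_2+\mathbf t_2)-(\mathbf y_1+\mathbf t_1)=\mathbf 0 .$$

Certainly $\mathbf{Md}=\mathbf 0$. For small $\varepsilon>0$, the point $\mathbf y_1+\varepsilon\mathbf d$ agrees outside $I$ with a convex combination of $\mathbf y_1$ and $\mathbf y_2$. The inequalities involving variables of $I$, namely $y_i>0$ and $x_j<r$, are strict. Hence $\mathbf y_1+\varepsilon\mathbf d$ lies in $L(\mathbf b_1)$ and has type $(S,I)$. The same holds for $\mathbf y_2-\varepsilon\mathbf d$ in $L(\mathbf b_2)$.

On the points of one type, $F_r$ is a single affine function. By the optimality of $\mathbf y_1$ and $\mathbf y_2$, its linear part vanishes on $\mathbf d$. So both new points are minimizers. Then $\mathbf d$ and $-\mathbf d$ are both lexicographically nonnegative, which proves the claim.

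Thus $\mathbf b'$ and the type determine $\mathbf y+\mathbf t$. Since $0<y_i<r$ for $i\in I$, they confine $\mathbf t$ to a cube of volume $r^\nu$.

*Step 5. Counting.* Let $\mathcal B_{S,I}$ be the set of bad vectors of type $(S,I)$, and let $f$ be the density of $\mathbf b$. In Step 3 both $\mathbf b$ and $\mathbf b'$ are good, and $|\mathbf{Mt}|/\sigma\le1/K$. Hence $f(\mathbf b)\le3f(\mathbf b')$.

Integrate $f(\mathbf b)$ over the pairs with $\mathbf b\in\mathcal B_{S,I}$ and $\mathbf t\in T_I(\mathbf b)$, and substitute $\mathbf b'=\mathbf b+\mathbf{Mt}$. By (5.4) and Steps 3 and 4,

$$(\alpha\rho)^\nu\Pr(\mathcal B_{S,I})\le3r^\nu\Pr\{\mathbf b'\in\mathcal G_0\text{ and }S\text{ is counted by }Z_{\mathbf b'}(\Delta_\nu)\},$$

where on the right $\mathbf b'$ has density $f$. The probabilities on the right sum over $S$ to at most $B^\nu$. There are at most $n^\nu$ sets $I$ of size $\nu$. By (5.2), the bad vectors have total probability at most

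$$3\sum_{\nu\ge1}\Big(\frac{nrB}{\alpha\rho}\Big)^\nu\le3\sum_{\nu\ge1}K^{-\nu}\le\frac4K .$$

Adding the bounds of Step 1 and (5.3) gives $17/K$. ∎

**Corollaries**

1. Take $\theta=1$ and apply Lemma 1. With probability at least $1-17/K$, a perturbed problem is infeasible or satisfies

$$\max(1/r_0,\lambda_0)\le K^{23}\exp\big(H+3\sqrt{H\ln K}\big).\tag{5.5}$$

2. Let $K\to\infty$ and $\ln(1/r)/\ln K\to\infty$. Then (5.1) holds either with $\theta=1$ or with $\theta H=(1-o(1))\ln(1/r)$. Since $g(\theta)\le1/(4\theta^2)$ and $g(1)=0$, whp the problem is infeasible or satisfies

$$v-v_r\le\Big(\frac{\pi^2}6+o(1)\Big)\frac{\varphi p}{\ln^2(1/r)}.\tag{5.6}$$

By Lemma 1, the same bound holds for $v-w_\lambda$ with $\lambda=1/r$.

## 6. Problems for which the estimate is attained

Fix $\varphi\ge1$ and let $m=p-2\lceil p^{2/3}\rceil$. Let $\mathbf a_1,\dots,\mathbf a_p,\mathbf b$ be independent standard Gaussian vectors in $\mathbb R^m$. Let the charges be independent of these and of each other, and uniform on $[1-1/\varphi,1]$. Consider the problem

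$$\sum_{j=1}^pA_j\operatorname{sgn}(y_j^++y_j^-)\to\min\tag{6.1}$$

subject to

$$\sum_{j=1}^p(y_j^+-y_j^-)\mathbf a_j=\mathbf b,\qquad y_j^\pm\ge0,\qquad y_j^++y_j^-\le p^3 .$$

Given the $\mathbf a_j$, this is whp a perturbed problem with size bound $p^3$.

**Theorem 3.** For problem (6.1), as $p\to\infty$, both $\ln(1/r_0)/H$ and $(\ln\lambda_0)/H$ tend to $1$ in probability. If $\theta\in(0,1)$ is fixed and $1/r=\lambda=e^{\theta H}$, then $v-v_r$ and $v-w_\lambda$ tend to $g(\theta)$ in probability.

*Proof.* Renumber the groups so that $A_1<\dots<A_p$. This does not change the distribution of the vectors. Almost surely every feasible point uses at least $m$ groups. The coordinates of $\mathbf b$ in the basis $\mathbf a_1,\dots,\mathbf a_m$ are standard Cauchy variables, so whp their absolute values all lie in $[p^{-2},p^2]$. Then the problem is feasible, $v=A([m])$, and every optimal point has $x_j\ge p^{-2}$ for $j\le m$ and $x_j=0$ for $j>m$.

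All the upper bounds now follow from Theorem 2, Lemma 1 and the continuity of $g$. Also $A_1\ge p^{-2}$ whp. By Lemma 1 and continuity again, all the lower bounds follow once we show, for every fixed $\theta\in(0,1)$, that whp

$$v-v_r\ge g(\theta)-o(1).\tag{6.2}$$

Choose $\nu\ge1$ with $g(\theta)=\nu-\nu^2\theta^2$, and fix $\Delta>\nu^2\theta^2$. Whp $A_j=1-o(1)$ for $j>m-\nu$. Lemma 3, with $\gamma=\varphi\Delta$, gives whp a family of $W\ge e^{(\sqrt\Delta-o(1))H}$ sets $S$ of size $m-\nu$. They avoid the set $J$ of the last $\nu$ indices and satisfy

$$A(S)\le v-\nu+\Delta+o(1).\tag{6.3}$$

The family depends only on the charges, which we now fix.

Put $\tau=r/p^2$. Call $S$ a *hit* if $\mathbf b$ is within distance $\tau$ of the span of $\{\mathbf a_j\mid j\in S\}$. Let $X$ be the number of hits. Given the $\mathbf a_j$, this distance has the $\chi_\nu$ distribution. So $S$ is a hit with probability $(1+o(1))q$, where

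$$q=\frac{\tau^\nu2^{-\nu/2}}{\Gamma(\nu/2+1)} .$$

Since $\sqrt\Delta>\nu\theta$, we have $\mathbb EX\ge e^{\Omega(\sqrt p)}$.

Let $S,T$ be sets of the family with $|S\setminus T|=l\ge\ln p$. Project onto the orthogonal complement of their common vectors, which has dimension $l+\nu$. The two spans become independent uniformly distributed $l$-dimensional subspaces, and $\mathbf b$ becomes an independent standard Gaussian vector. Given its length $R$, the two squared distances are independent, and each is $R^2$ times a $\mathrm{Beta}(\nu/2,l/2)$ variable. Each distance is therefore at most $\tau$ with conditional probability at most

$$\Big(\frac\tau R\Big)^\nu\frac{\Gamma((l+\nu)/2)}{\Gamma(\nu/2+1)\,\Gamma(l/2)} .$$

Now $\mathbb ER^{-2\nu}=2^{-\nu}\Gamma((l-\nu)/2)/\Gamma((l+\nu)/2)$. So both sets are hits with probability at most

$$q^2\,\frac{\Gamma((l+\nu)/2)\,\Gamma((l-\nu)/2)}{\Gamma(l/2)^2}=(1+o(1))q^2 .$$

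For each $S$, at most $p^{1+2\ln p}=o(\mathbb EX)$ sets $T$ have $l<\ln p$. Hence $\operatorname{Var}X=o((\mathbb EX)^2)$, and whp $X\ge\mathbb EX/2$.

It remains to respect the capacities. Write $\mathbf b=\sum_{j\in S\cup J}z_j\mathbf a_j$ and condition on $S$ being a hit. This changes neither the distribution of the $\mathbf a_j$ nor that of the component of $\mathbf b$ in the span belonging to $S$. With conditional probability $1-o(1)$, the following two statements hold.

- The projections of the $\mathbf a_j$, $j\in J$, onto the orthogonal complement of this span form a $\nu$ by $\nu$ Gaussian matrix whose inverse has norm at most $p$. Hence $|z_j|\le p\tau$ for $j\in J$.
- We have $|\mathbf b-\sum_{j\in J}z_j\mathbf a_j|\le p$. Each $\mathbf a_j$, $j\in S$, is at distance at least $p^{-2}$ from the span of the other vectors of $S$, since this distance has the $\chi_{\nu+1}$ distribution. Hence $|z_j|\le p^3$ for $j\in S$.

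The expected number of hits that violate one of these statements is $o(\mathbb EX)$. So whp some hit satisfies both. The positive and negative parts of its $z_j$ form a feasible point, and

$$v_r\le A(S)+\nu p\tau/r=A(S)+o(1).$$

By (6.3), $v-v_r\ge\nu-\Delta-o(1)$. Letting $\Delta$ decrease to $\nu^2\theta^2$ proves (6.2). ∎

**Corollary.** Fix $\varphi\ge1$, and let $r=1/\lambda\to0$ with $\ln(1/r)=o(\sqrt p)$. There are perturbed problems with $p$ charges, groups of size at most two and size bound $p^3$ which whp are feasible and satisfy

$$\min(v-v_r,\ v-w_\lambda)\ge\Big(\frac{\pi^2}6-o(1)\Big)\frac{\varphi p}{\ln^2(1/r)} .$$

In particular, the constant in (5.6) cannot be lowered.

*Proof.* Let $p'=\lceil3\ln^2(1/r)/(\pi^2\varphi)\rceil$, so that $p'\to\infty$ and $p'=o(p)$. Take the direct sum of $\lfloor p/p'\rfloor$ independent copies of (6.1), each with $p'$ charges. Raise all capacities to $p^3$, and attach the leftover charges to zero columns. By the Cauchy tail bound, whp all copies are feasible.

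Raising the capacities does not increase $v_r$ or $w_\lambda$, and in each copy it preserves the bound $v\ge A([m])$. The choice of $p'$ gives $\ln(1/r)\le H'/\sqrt2$, where $H'$ is (1.2) for $p'$. Since $g(1/\sqrt2)=\frac12$, Theorem 3 shows that each copy has both errors at least $\frac12-o(1)$ with probability $1-o(1)$. Whp this holds for all but a fraction $o(1)$ of the copies. The errors are nonnegative and additive, so both totals are at least $(\frac12-o(1))p/p'$. Finally, averaging over the matrices gives a fixed matrix for each $p$. ∎

**Remarks**

1. All our examples have zero variable costs, so the lower bounds apply to the class with concave costs considered in [1]. Theorem 2 is proved only for linear variable costs.

2. Problem (6.1) uses groups of two variables. For groups of size one, Theorem 1 (where $\varphi=2$ and $h=H/2$) shows that the order $\sqrt p$ in the exponent is correct. We have not determined the best constant for that subclass.

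## 7. Computational considerations

Estimate (5.5) can be evaluated before the problem is solved. For fixed $\varphi$ and polynomial $K$, it shows that parameters with $O(\sqrt p)$ binary digits suffice with high probability. Theorem 1 shows that this order is needed even for transportation problems with two sources. This supports Forgó's decision to modify his algorithm so that it does not use the value of $r_0$. It also shows that the constraint violation allowed in his Theorem 5 cannot be removed while $\lambda$ stays polynomial.

The same example limits the integrality tolerance of mixed integer codes. The point constructed from (4.6) satisfies all linear constraints of the zero-one formulation. One $\xi_j$ is below $e^{-(1-\varepsilon)h}$, all the others are integral, and the objective value is at most $v-\varepsilon/2+o(1)$. So for large $N$, every tolerance that is inverse polynomial in $N$ whp admits points whose value is lower than the true optimum by a constant. These statements are asymptotic, and we have made no numerical experiments.

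## References

[1] Forgó, F., Cutting plane methods for solving nonconvex programming problems, *Acta Cybernet.*, v. 1, 1972, pp. 171–192.

[2] Raghavachari, M., On connections between zero-one integer programming and concave programming under linear constraints, *Operations Res.*, v. 17, 1969, pp. 680–684.

[3] Kalantari, B. & J. B. Rosen, Penalty for zero-one integer equivalent problem, *Math. Programming*, v. 24, 1982, pp. 229–232.

[4] Nahapetyan, A. & P. M. Pardalos, Adaptive dynamic cost updating procedure for solving fixed charge network flow problems, *Comput. Optim. Appl.*, v. 39, 2008, pp. 37–50.

[5] Le Thi, H. A., T. Pham Dinh, H. M. Le, X. T. Vo, DC approximation approaches for sparse optimization, *European J. Oper. Res.*, v. 244, 2015, pp. 26–46.

[6] Gu, X., S. Ahmed, S. S. Dey, Exact augmented Lagrangian duality for mixed integer quadratic programming, *SIAM J. Optim.*, v. 30, 2020, pp. 781–797.

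[7] Beier, R. & B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.*, v. 35, 2006, pp. 855–881.

[8] Röglin, H. & B. Vöcking, Smoothed analysis of integer programming, *Math. Programming*, v. 110, 2007, pp. 21–56.

[9] Friedlander, M. P., *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584, 2026.

[10] Borst, S., D. Dadush, S. Huiberts, S. Tiwari, *On the integrality gap of binary integer programs with Gaussian data*, arXiv:2012.08346, 2020.

[11] Mulmuley, K., U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica*, v. 7, 1987, pp. 105–113.

[12] Barvinok, A. & A. Samorodnitsky, *Random weighting, asymptotic counting, and inverse isoperimetry*, arXiv:math/0302177, 2003.

[13] Hardy, G. H. & S. Ramanujan, Asymptotic formulae in combinatory analysis, *Proc. London Math. Soc.* (2), v. 17, 1918, pp. 75–115.

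[14] Karmarkar, N., R. M. Karp, G. S. Lueker, A. M. Odlyzko, Probabilistic analysis of optimum partitioning, *J. Appl. Probab.*, v. 23, 1986, pp. 626–645.
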